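# An interior point method for linear equations and inequalities from a random starting point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kallio and Salo proposed an affine scaling method for a system \(Qz=q\), \(z\ge0\), with \(m\) equations and \(n\) variables. It moves a fixed fraction \(\theta\) of the way to the boundary. Their theorem asserts convergence to a solution for all \(\theta<1\) and all positive starting points. This is right for \(\theta\le2/3\), but an example of Mascarenhas contradicts it for \(\theta=0.999\).

We show that for every \(\theta<1\) and every feasible system, however degenerate, the limit is a solution unless the starting point lies in a finite union of proper subspaces. Our main result is an explicit rate. Draw the starting point uniformly from \((0,R)^n\), where \(R\) is at least the maximum norm of some solution of \(Qx=q\). With probability 0.99, all but \(\kappa^{O(1)}n^{O(\sqrt{\min(m,n-m)})}\) iterations multiply the residual by at most \(1-\theta/(2\sqrt n)\). Here \(\kappa\) is the circuit imbalance of \(Q\). The bound does not depend on \(q\), and it is subexponential for totally unimodular \(Q\). We also bound the time to find a Farkas certificate for an infeasible system and, for \(\theta\le2/3\), the time to identify the support of the solution set.

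*Keywords:* Interior point algorithms; Affine scaling; Linear inequalities; Smoothed analysis

## 1. The problem and the method

This article is motivated by a gap in the theory of Dikin's affine scaling method [1]. The long steps used in computation can fail on degenerate problems, and the classical guarantees for shorter steps are asymptotic. We study the feasibility version of Kallio and Salo [5]. It may be started at any positive vector, and we use that freedom to address both difficulties.

Let \(Q\in\mathbb R^{m\times n}\) have rank \(m<n\) and columns \(Q_j\), and let \(q\in\mathbb R^m\). We seek \(z\) with
\[
Qz=q,\qquad z\ge0. \tag{1.1}
\]
With \(Z=\operatorname{diag}(z^k)\), the method of [5] is the following.

0. **Initialization.** Choose \(z^0>0\) and \(\theta\in(0,1)\), and put \(k=0\).
1. **Termination test.** Stop if \(z^k\) solves (1.1).
2. **Direction.** Let \(d^k\) minimize \(\|Z^{-1}d\|\) subject to \(Qd=q-Qz^k\).
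3. **Step size.** Let \(\bar\tau=\sup\{\tau: z^k+\tau d^k\ge0\}\). Take \(\tau^k=1\) if \(\bar\tau\ge1\), and \(\tau^k=\theta\bar\tau\) otherwise.
4. **Update.** Put \(z^{k+1}=z^k+\tau^kd^k\), increase \(k\), and go to Step 1.

With \(r=q-Qz^0\), the residuals are \(q-Qz^k=\alpha_kr\), where \(1=\alpha_0>\alpha_1>\cdots\). Define
\[
\alpha^*=\min\{\alpha\ge0: Qz=q-\alpha r\text{ for some }z\ge0\},\qquad g_k=\alpha_k-\alpha^*.
\]
Thus (1.1) is feasible exactly when \(\alpha^*=0\). The method is affine scaling applied to the minimization of \(\alpha\); see Vanderbei [15].

Theorem 2 of [5] makes two assertions about a feasible system: the limit is a solution, and the limit of an infinite sequence has maximal support. For \(\theta\le2/3\), both are essentially contained in the theorem of Tsuchiya and Muramatsu [14]. For larger steps, convergence is known under primal nondegeneracy (Gonzaga [3], extending Dikin's result [16]). Without it, affine scaling can fail for \(\theta=0.999\) (Mascarenhas [7]) and for step sizes down to about 0.91 (Terlaky and Tsuchiya [13]). Section 6 shows that this refutes the theorem of [5] as stated.

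As for complexity, Megiddo and Shub [9] found trajectories that pass near all vertices of a Klee–Minty cube. Polynomial bounds are known for the homogeneous case, which is a form of Karmarkar's method [10], and for modified methods (see [11]). We know of no published subexponential bound for the method above with fixed \(\theta\), even for network matrices.

We leave the method unchanged and make no nondegeneracy assumption on (1.1). Theorem 1 restores the first assertion of [5] for every \(\theta<1\) and almost every \(z^0\). Theorem 2, the main result, bounds the number of iterations for every \(\theta<1\) and a random \(z^0\). The bound is subexponential when the circuit imbalance is polynomially bounded and the random perturbation is large enough. Theorem 3 makes the second assertion quantitative for \(\theta\le2/3\) and the same random start.

Theorem 1 combines a genericity observation with an argument in the spirit of the nondegenerate case [3,16]. Random perturbation is borrowed from the analysis of the simplex method [6,12]. There the path follows the optimal bases of a parametric linear program. Here it depends on the whole history of the iteration, so we use a property that holds for all possible iterates at once. The exponent in Theorem 2 resembles that of randomized pivoting [4,8], but arises differently.

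## 2. Convergence

We first attach a hyperplane to each iterate and then study the iterations near it. Assume \(r\ne0\). Constants in \(O(\cdot)\) depend only on \(\theta\).

A *basis* is a set \(B\) of \(m\) indices with \(Q_B\) nonsingular. The *circuit imbalance* \(\kappa\ge1\) is the largest absolute entry of the matrices \(Q_B^{-1}Q\); see [2]. It equals 1 for totally unimodular \(Q\). Fix \(K\) such that
\[
K\ge\frac{100n\kappa}{\theta(1-\theta)},\qquad K\ge\|Q_B^{-1}r\|_\infty\quad\text{for every basis }B. \tag{2.1}
\]

A step with \(\tau^k=1\) ends the run at a solution. In the proofs, "iteration" means one with \(\tau^k<1\). Suppressing \(k\), put
\[
h=\frac d\alpha,\quad \gamma=\frac1{\|Z^{-1}h\|},\quad s=\gamma^2Z^{-2}h,\quad \Delta=\alpha_k-\alpha_{k+1},\quad t=\frac\Delta{\gamma^2},\quad p=\frac1{\min_jz_j}.
\]
Then \(Qh=r\), \(z^{k+1}=z+\Delta h\) and \(\|Zs\|=\gamma\). Optimality in Step 2 gives \(s=Q^T\lambda\) for some \(\lambda\), and \(r^T\lambda=s^Th=1\).

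The vector \(h\) is a convex combination of basic solutions of \(Qh=r\) [5, Corollary 1]. Hence, also across a final full step,
\[
\|h\|_\infty\le K,\qquad \|z^k-z^l\|_\infty\le K|\alpha_k-\alpha_l|. \tag{2.2}
\]
So the iterates have a limit \(\hat z\ge0\), taken to be the last iterate if the run is finite.

Since \(z+\gamma h\ge0\), we have \(\gamma\le\bar\tau\alpha<\alpha\). Therefore
\[
\Delta\ge\theta\gamma,\qquad \gamma\le g. \tag{2.3}
\]
Also \(z_j^{k+1}=z_j(1+tz_js_j)\ge(1-\theta)z_j\). Taking reciprocals gives
\[
p_{k+1}\le\frac{p_k}{1-\theta},\qquad p_{k+1}\le p_k+\frac{t\|s\|_\infty}{1-\theta}. \tag{2.4}
\]

A *wall* is a hyperplane \(H\subset\mathbb R^m\) that is spanned by columns of \(Q\) and does not contain \(r\). Let \(\lambda^H\) be its normal with \(r^T\lambda^H=1\), and put \(s^H=Q^T\lambda^H\) and \(a_H=q^T\lambda^H\). Then
\[
(s^H)^Tz=a_H-\alpha\qquad\text{whenever }Qz=q-\alpha r. \tag{2.5}
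\]
If \(s_j^H\ne0\), expand \(r\) and the columns of \(Q\) in a basis consisting of \(Q_j\) and \(m-1\) columns in \(H\). The coefficients of \(Q_j\) show that
\[
|s_j^H|\ge1/K,\qquad \|s^H\|_\infty\le\kappa|s_j^H|. \tag{2.6}
\]

**Lemma 1.** *In each iteration \(k\), the vector \(s\) is a convex combination of vectors \(s^H\). Moreover, there is a wall \(H_k\) such that \(|\alpha-a_{H_k}|\le\sqrt n\,\gamma\), and \(Q_j\in H_k\) whenever \(z_j>K\sqrt n\,\gamma\).*

**Proof.** If \(r^T\lambda'=1\), then \(1=h^TQ^T\lambda'\le\|ZQ^T\lambda'\|/\gamma\). So \(\lambda\) minimizes \(\|ZQ^T\lambda'\|\) subject to \(r^T\lambda'=1\).

Add the constraints that \(Q_j^T\lambda'\) be nonnegative, nonpositive or zero according to the sign of \(s_j\). The resulting polyhedron is pointed, and its vertices are of the form \(\lambda^H\). Write \(\lambda\) as a convex combination of vertices plus a recession direction. Deleting a nonzero recession direction would decrease \(\|ZQ^T\lambda\|\), so that direction is zero.

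Since the signs agree, \(\|Zs\|_1\) is the same convex combination of the numbers \(\|Zs^H\|_1\). Some wall therefore has \(\|Zs^H\|_1\le\|Zs\|_1\le\sqrt n\,\gamma\). Now apply (2.5) and (2.6). □

For an integer \(\nu\ge1\) and \(\beta>0\), consider the following property of \(z^0\).

> \(P(\nu,\beta)\): whenever \(\alpha>0\), \(z\ge0\) and \(Qz=q-\alpha r\), the columns \(Q_j\) with \(z_j>\beta\alpha\) have rank at least \(m-\nu\).

Call \(z^0\) *generic* if \(Qz^0\) is not in the span of \(q\) and any \(m-2\) columns of \(Q\). For \(m=1\), every \(z^0\) is generic. The nongeneric points lie in a finite union of proper subspaces of \(\mathbb R^n\), which does not depend on \(\theta\). Put \(V=\binom nm\).

**Lemma 2.** *(i) If \(z^0\) is generic, then \(P(1,\delta)\) holds for some \(\delta>0\).*

*(ii) If \(z^0\) is uniformly distributed on a translate of \((0,1)^n\), then \(P(\nu,\beta)\) fails with probability at most \(V(4n^3\kappa\beta)^\nu\).*

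**Proof.** Suppose that \(P(\nu,\beta)\) fails at \((z,\alpha)\). Then \(\nu<m\), and all columns with \(z_j>\beta\alpha\) lie in the span of a set \(I\) of \(m-\nu-1\) independent columns. Complete \(I\) to a basis by a set \(I'\), fixed in advance for each \(I\). Let \(\pi:\mathbb R^m\to\mathbb R^{\nu+1}\) give the \(I'\)-coordinates in this basis.

We have \(\|\pi Qz\|_\infty\le n\kappa\beta\alpha\) and \(Qz=\alpha Qz^0+(1-\alpha)q\). Hence
\[
\operatorname{dist}_\infty\bigl(\pi Qz^0,\ \operatorname{span}\{\pi q\}\bigr)\le n\kappa\beta. \tag{2.7}
\]
For \(\nu=1\) and generic \(z^0\), each of these finitely many distances is positive. This proves (i).

For (ii), fix \(I\) and condition on the coordinates of \(z^0\) outside \(I'\). The coordinates of \(\pi Qz^0\) are then independent and uniform on unit intervals. Condition further on a coordinate at which \(\pi q\) is largest in absolute value. Then (2.7) confines each of the other \(\nu\) coordinates to an interval of length \(4n\kappa\beta\). So (2.7) has probability at most \((4n\kappa\beta)^\nu\). The number of sets \(I\) is at most \(\binom n{m-\nu-1}\le Vn^{\nu+1}\le Vn^{2\nu}\). □

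The next lemma shows that passing a wall brings the iterates only a little closer to the boundary, however many iterations it takes.

**Lemma 3.** *Assume \(P(1,\delta)\) and put \(\sigma=\delta/K^3\). Consider consecutive iterations \(l=k,k+1,\dots\), finitely or infinitely many, with \(\gamma_l\le\sigma\alpha_l\).*

*(i) All the walls \(H_l\) equal one wall \(H\). For each \(l\), it is spanned by the columns with \(z_j^l>\delta\alpha_l\).*

*(ii) Suppose that \(s^H\) has a positive entry, and put \(b=2Kg_kp_k\). Then \(b\ge1\), and each of these iterations satisfies*
\[
\gamma_l\ge\frac1{2Kp_k},\qquad \log p_{l+1}\le\log p_k+O\bigl(\log K+\log(2+\log b)\bigr).
\]

**Proof.** (i) By (2.1), \(K\sqrt n\,\gamma_l\le(1-\theta)\delta\alpha_l\). So the columns with \(z_j^l>\delta\alpha_l\) lie in \(H_l\), and they span it by \(P(1,\delta)\). For the same indices, \(z_j^{l+1}>(1-\theta)\delta\alpha_{l+1}\). These columns therefore lie in \(H_{l+1}\) too, if \(l+1\) is among the iterations considered.

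(ii) Fix \(j\) with \(s_j^H>0\). In a given iteration, choose a set \(I\) of \(m-1\) independent columns with \(z_i>\delta\alpha\). For \(i\in I\) we have \(|s_i|=\gamma^2|h_i|/z_i^2\le K^{-5}\), so \(\|s_I\|_1\le K^{-4}\).

Every column can be written as \(Q_i=Q_Ic+s_i^Hr\), and then \(s_i-s_i^H=s_I^Tc\). If \(s_i^H\ne0\), solving for \(r\) and using (2.1) gives \(\|c\|_\infty\le K|s_i^H|\). If \(s_i^H=0\), then \(\|c\|_\infty\le\kappa\). With (2.6) we obtain
\[
s_j\ge\tfrac12s_j^H\ge\frac1{2K},\qquad \|s\|_\infty\le2\kappa s_j^H\le4\kappa s_j. \tag{2.8}
\]
Thus \(z_j\) increases throughout, and
\[
g_k\ge\gamma_l\ge z_j^ls_j^l\ge\frac{z_j^l}{2K}\ge\frac1{2Kp_k}.
\]
This proves \(b\ge1\) and the bound on \(\gamma_l\).

Put \(\psi_l=1/(p_kz_j^l)\) and \(x_l=t_ls_j^l/p_k\). In each iteration considered, \(1/b\le\psi_l\le1\). The update formula, (2.4) and (2.8) give
\[
\psi_{l+1}=\frac{\psi_l^2}{\psi_l+x_l},\qquad p_{l+1}\le p_l+Kx_lp_k. \tag{2.9}
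\]
If \(x_l>\sqrt{\psi_l}\), then \(\psi_{l+1}\le\min\{\psi_l/2,\psi_l^{3/2}\}\). The number \(J\) of such iterations is therefore \(O(\log(2+\log b))\). In every other iteration,
\[
\sqrt{\psi_l}-\sqrt{\psi_{l+1}}\ge\frac{\psi_l-\psi_{l+1}}{2\sqrt{\psi_l}}=\frac{x_l\sqrt{\psi_l}}{2(\psi_l+x_l)}\ge\frac{x_l}4,
\]
so these \(x_l\) sum to at most 4.

Use the first bound in (2.4) for the \(J\) iterations of the first kind, and (2.9) for the others. The result is \(p_{l+1}\le(1+4K)(1-\theta)^{-J}p_k\). □

**Theorem 1.** *Let \(\theta\in(0,1)\) and let \(z^0>0\) be generic. Then \(Q\hat z=q-\alpha^*r\). In particular, if (1.1) is feasible, the iterates reach or converge to a solution.*

**Proof.** A finite run ends at a solution. Suppose that the run is infinite and \(\alpha_k\to\bar\alpha>\alpha^*\). Then \(\gamma_k\to0\) by (2.3). By Lemmas 2(i) and 3(i), \(H_k\) is eventually a fixed wall \(H\), and \(a_H=\bar\alpha\) by Lemma 1.

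Take \(z^*\ge0\) with \(Qz^*=q-\alpha^*r\). By (2.5), \((s^H)^Tz^*=\bar\alpha-\alpha^*>0\), so \(s^H\) has a positive entry. Lemma 3(ii) now bounds \(\gamma_k\) away from zero, a contradiction. □

## 3. The number of iterations

Fix \(Q\), \(q\), a vector \(u\ge0\) and \(R>0\). Let \(z^0\) be uniformly distributed on \(u+(0,R)^n\), and put
\[
\rho=\frac1R\min\{\|x-u\|_\infty:Qx=q\}.
\]
There is no sign condition on \(x\). One can thus ensure \(\rho\le1\) by solving \(Qx=q\) once and taking \(u=0\) and \(R\ge\|x\|_\infty\).

Dividing \(q\) and \(z^0\) by \(R\) leaves the \(\alpha_k\) unchanged, so the proofs take \(R=1\). For \(\eta\in(0,1)\), set
\[
K=\frac{100n\kappa(1+\rho)}{\theta(1-\theta)},\qquad \delta=\frac\eta{16n^3\kappa V},\qquad \sigma=\frac\delta{K^3},\qquad \Lambda=\log\frac K\delta, \tag{3.1}
\]
\[
E=\exp\sqrt{\log n\,\log(4V/\eta)},\qquad \nu=\left\lceil\sqrt{\frac{\log(4V/\eta)}{\log n}}\,\right\rceil,\qquad \beta=\frac{(\eta/4V)^{1/\nu}}{4n^3\kappa}.
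\]
This \(K\) satisfies (2.1), because \(r=Q(x-z^0)\) for some \(x\) with \(\|x-z^0\|_\infty\le1+\rho\). Also,
\[
n^{\nu-1}\le E,\qquad 1/\beta\le4n^3\kappa E,\qquad \log E\le\Lambda. \tag{3.2}
\]

**Lemma 4.** *With probability at least \(1-\eta\), the following event \(G\) occurs: \(r\neq0\), \(z^0\) is generic, \(P(1,\delta)\) and \(P(\nu,\beta)\) hold, \(p_0\le1/\delta\), and \(\|s^H\|_\infty\le1/\delta\) for every wall \(H\).*

**Proof.** The first two conditions hold almost surely. By Lemma 2(ii), each of the next two fails with probability at most \(\eta/4\). The bound on \(p_0\) fails with probability at most \(n\delta\le\eta/4\).

At most \(nV\) hyperplanes are spanned by columns. Scale the normal \(\lambda\) of one of them so that \(\|Q^T\lambda\|_\infty=1\). Then \(\lambda^Tr=\lambda^Tq-(Q^T\lambda)^Tz^0\) has density at most 1, and \(\|s^H\|_\infty=1/|\lambda^Tr|\). So the last condition fails with probability at most \(2nV\delta\le\eta/4\). □

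For the rest of the section assume \(G\). By Lemma 1, Theorem 1 and (2.2),
\[
\|s\|_\infty\le1/\delta,\qquad \|z^k-\hat z\|_\infty\le Kg_k. \tag{3.3}
\]
Call an iteration *short* if \(\gamma<g/(2\sqrt n)\). By (2.3), every other iteration satisfies
\[
g_{k+1}\le\Bigl(1-\frac\theta{2\sqrt n}\Bigr)g_k. \tag{3.4}
\]
Call an iteration *slow* if \(\gamma\le\sigma g\). Slow iterations are short. A *stall* is a maximal sequence of consecutive slow iterations.

**Lemma 5.** *Let \(H\) be a wall and \(0<x\le x'\). The number of iterations with \(H_k=H\) and \(x\le\gamma_k\le x'\) is \(O(\sqrt n\log(nx'/x))\).*

**Proof.** By Lemma 1 and (2.3), these iterations have \(|\alpha-a_H|\le\sqrt n\,x'\) and \(\Delta\ge\theta\max\{x,|\alpha-a_H|/\sqrt n\}\). At most \(1+2/\theta\) of them have \(|\alpha-a_H|<x\).

Along those with \(\alpha-a_H\ge x\), the distance to \(a_H\) is multiplied each time by at most \(1-\theta/\sqrt n\). Along those with \(a_H-\alpha\ge x\), it is multiplied each time by at least \(1+\theta/\sqrt n\). □

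The following lemma is what makes the final bound independent of \(q\).

**Lemma 6.** *The values \(\log g_k\) of all short iterations lie in at most \(n\) intervals of length \(2\Lambda\).*

**Proof.** Let iteration \(k\) be short and \(H=H_k\). By (2.5) and Lemma 1,
\[
(s^H)^T\hat z=a_H-\alpha^*>g/2.
\]
So some \(j\) has \(s_j^H\ne0\) and \(\hat z_j>\delta g/(2n)\). Since \(Q_j\notin H\), we have \(z_j\le K\sqrt n\,\gamma<Kg\), and (3.3) gives \(\hat z_j\le2Kg\). Hence \(g\in[\hat z_j/(2K),\,2n\hat z_j/\delta]\). The endpoints have ratio \(4nK/\delta\le e^{2\Lambda}\). □

**Lemma 7.** *Put \(S=n^{\nu+1/2}K\Lambda^2/\beta\). There are \(O(S)\) short iterations that are not slow, and there are \(O(S)\) stalls.*

**Proof.** Let \(\omega=\beta/(2K)\). We cover the short iterations by *windows*. A window begins at the first short iteration \(k\) not yet covered. It consists of all iterations \(l\ge k\) with \(g_l\ge(1-\omega)g_k\). By Lemma 6, the number of windows is at most
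\[
n(1+2\Lambda/\omega)=O(nK\Lambda/\beta).
\]

Fix a window beginning at \(k\), and let \(L=\{j:z_j^k>\beta g_k\}\). Since \(g_k\le\alpha_k\), the columns in \(L\) have rank at least \(m-\nu\). A wall containing them is spanned by them and at most \(\nu-1\) further columns. So there are at most \(n^{\nu-1}\) such walls. By (2.2), \(z_j^l>K\omega g_k\) for \(j\in L\) throughout the window.

By (2.3), at most \(1+\sqrt n/\theta\) iterations of the window have \(\gamma_l>\omega g_k/\sqrt n\). In every other one, \(H_l\) contains the columns in \(L\), by Lemma 1. An iteration of the window that is not slow has \(\sigma g_k/2\le\gamma_l\le g_k\). Lemma 5 therefore shows that the window has \(O(n^{\nu-1/2}\Lambda)\) iterations that are not slow. Summed over all windows, this is \(O(S)\).

A stall either begins a window or directly follows one of the iterations just counted. So there are \(O(S)\) stalls. □

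**Theorem 2.** *Let \(\theta,\eta\in(0,1)\). Fix \(Q\), \(q\), \(u\ge0\) and \(R>0\), and draw \(z^0\) uniformly from \(u+(0,R)^n\). With probability at least \(1-\eta\), inequality (3.4) holds in all but at most*
\[
T=C\,n^{12}\kappa^4(1+\rho)^2\,\log^5\!\Bigl(\frac{n\kappa(1+\rho)V}\eta\Bigr)\exp\Bigl(4\sqrt{\log n\,\log(4V/\eta)}\Bigr)
\]
*iterations, where \(V=\binom nm\) and \(C\) depends only on \(\theta\). On the same event, for every \(\varepsilon\in(0,1)\), the method stops at a solution or reaches \(\alpha_k\le\alpha^*+\varepsilon\) within*
\[
\Bigl\lceil T+\frac{2\sqrt n}\theta\log\frac1\varepsilon\Bigr\rceil
\]
*iterations.*

**Proof.** Assume \(G\). By Lemma 7, it remains to bound the length of a stall. Put
\[
D_k=\max\{\Lambda,\log(g_kp_k)\},
\]
so that \(D_0=\Lambda\). We bound the growth of \(D_k\) in three cases.

First, suppose an iteration is not short. Then \(t\le4n\Delta/g^2\), so (2.4) and (3.3) give \(p_{k+1}\le p+(K/\delta)\Delta/g^2\). Hence
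\[
g_{k+1}p_{k+1}\le\Bigl(1-\frac\Delta g\Bigr)gp+\frac\Delta g\cdot\frac K\delta,
\]
and \(D_{k+1}\le D_k\).

Second, a short iteration that is not slow raises \(D_k\) by at most \(\log(1/(1-\theta))\), by (2.4).

Third, consider a stall beginning at \(k\). Lemma 3 applies to it, and its wall satisfies \((s^H)^T\hat z=a_H-\alpha^*>0\). So part (ii) applies, with \(\log b\le3D_k\). During the whole stall, \(D_l\) rises by \(O(\log K+\log D_k)\). Lemma 5, with \(x=1/(2Kp_k)\) and \(x'=g_k\), shows that the stall has \(O(\sqrt n\,D_k)\) iterations.

The second and third cases occur \(O(S)\) times. Therefore \(D=\sup_kD_k\) is finite and
\[
D\le\Lambda+O\bigl(S(\log K+\log D)\bigr).
\]
By (3.2), \(S\le4n^{9/2}\kappa K\Lambda^2E^2\) and \(\log S=O(\Lambda)\). It follows that \(D=O(S\Lambda)\). The number of short iterations is thus
\[
O(S+S\sqrt n\,D)=O(\sqrt n\,S^2\Lambda)=O\bigl(n^{19/2}\kappa^2K^2\Lambda^5E^4\bigr).
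\]
By (3.1), both this number and \(D\) are at most \(T\) for a suitable \(C\). The last assertion follows from (3.4) and \(g_0\le1\). □

With \(\mu=\min(m,n-m)\) we have \(V\le n^\mu\). For fixed \(\theta\) and \(\eta\), and \(\rho\le1\), this gives \(T\le\kappa^{O(1)}n^{4\sqrt\mu+O(1)}\).

## 4. The support of the limit

We now turn to the second assertion of [5]. The proof uses a truncated form of the local Karmarkar potential, and the role of \(2/3\) is the same as in [14].

We need two standard facts about *elementary vectors*, the nonzero vectors of minimal support in the null space of \(Q\). Every vector in the null space is a sum of at most \(n\) elementary vectors whose nonzero entries agree with it in sign. The nonzero entries of an elementary vector differ in absolute value by a factor of at most \(\kappa\). See [2, Lemma 2.1 and Proposition 3.1].

**Theorem 3.** *In the setting of Theorem 2, let (1.1) be feasible and \(\theta\le2/3\), and let \(K\) be as in (3.1). On the event \(G\), for every \(\varepsilon\in(0,1)\) there is*
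\[
k_\varepsilon=O(nT)+\frac{2\sqrt n}\theta\log\frac1\varepsilon
\]
*such that the following holds for each \(k\ge k_\varepsilon\) at which the method has not yet stopped.*

*(i) If some solution \(z^*\) has \(z_i^*\ge\varepsilon R\), then \(z_i^k>K^3R\alpha_k\) and \(\hat z_i\ge z_i^k/2\).*

*(ii) If every solution has \(z_i^*=0\), then \(z_i^k\le KR\alpha_k\).*

*If some solution has all its coordinates at least \(\varepsilon R\), the method stops at an exact solution within \(k_\varepsilon+1\) iterations.*

**Proof.** Take \(R=1\), and note that \(g=\alpha\). Part (ii) follows from (3.3), and so does the second inequality of (i) once the first is known.

Put \(y=z/\alpha\) and \(w=-Z^{-1}d\). Then
\[
w_j=-\frac{h_j}{y_j}=-\frac{\alpha z_js_j}{\gamma^2},\qquad \|w\|=\frac\alpha\gamma.
\]
In each iteration \(M=\max_jw_j=1/\bar\tau>1\), and
\[
y_j^{k+1}=y_j\bigl(1+c(1-w_j)\bigr),\qquad c=\frac\theta{M-\theta}\le2. \tag{4.1}
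\]
Let \(N=\{j:y_j\le K^3\}\). Outside \(N\) we have \(|w_j|<K^{-2}\), so an index that leaves \(N\) never returns. If \(N\) is empty, the next step is a full step. Thus the last assertion also follows from (i).

Call an iteration *clean* if it is not short and no \(\hat z_j\) lies in \([\delta\alpha/K^3,\,2K^3\alpha]\). By Theorem 2 and (3.4), at most \(T+O(n^{3/2}\Lambda)=O(T)\) iterations are not clean.

From \(s^T(\hat z-z)=\alpha\) we get
\[
\sum_jw_j(1-w_j)=\sum_jw_j\hat z_j/z_j.
\]
In a clean iteration, each term on the right is at most \(2K^{-2}\) in absolute value. Indeed, if \(\hat z_j>2K^3\alpha\), then \(z_j\ge\hat z_j/2\) and \(j\notin N\). If \(\hat z_j<\delta\alpha/K^3\), the absolute value is \(\alpha|s_j|\hat z_j/\gamma^2\le4n/K^3\). Removing the terms with \(j\notin N\) on the left, we obtain
\[
\Bigl|\sum_{j\in N}w_j(1-w_j)\Bigr|\le\frac{4n}{K^2}\le\frac\theta{100}. \tag{4.2}
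\]

Now fix a solution with \(z_i^*\ge\varepsilon\). Consider the consecutive block of iterations in which \(i\in N\) and \(\alpha\le\varepsilon/K^5\). By Theorem 2, it suffices to show that this block has length \(O(nT)\).

We claim that each iteration of the block has \(w_j<1/2\) for some \(j\in N\). We have \(\hat z_i\le2K^3\alpha\le\varepsilon/2\). Decomposing \(z^*-\hat z\) therefore gives an elementary vector \(x\) with \(x_i\ge\varepsilon/(2n)\). If \(x_j<0\), then
\[
\hat z_j\ge|x_j|\ge\varepsilon/(2n\kappa)\ge K^4\alpha,
\]
so \(j\notin N\). From \(s^Tx=0\) we get \(\sum_jw_jx_j/y_j=0\). If the claim failed, the terms in \(N\) would sum to at least \(x_i/(2K^3)\). The other terms have total absolute value at most \(n\kappa x_i/K^5\), which is smaller. This proves the claim.

Consider a clean iteration of the block. Put \(v_j=1-w_j\) and \(f(v)=\log(1+cv)-cv+cv^2\), so that
\[
f'(v)=cv\Bigl(2-\frac c{1+cv}\Bigr).
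\]
For \(v\ge1-M\) we have \(c/(1+cv)\le\theta/(M(1-\theta))\le2/M\). Hence \(f(v)\ge c(1-1/M)v^2\ge0\) there, and \(f\) increases for \(v\ge0\).

If \(M\ge2\), an index attaining \(M\) lies in \(N\) and has \(f(v_j)\ge\theta(M-1)^3/M^2\ge\theta/4\). If \(M<2\), then \(c\ge\theta/2\). Since \(c\le2\), we have \(f'(v)\ge2cv^2\) on \([0,1/2]\). The index given by the claim then has \(f(v_j)\ge c/12\ge\theta/24\). In both cases, (4.2) yields
\[
\sum_{j\in N}\log(1+cv_j)=\sum_{j\in N}f(v_j)+c\sum_{j\in N}w_j(1-w_j)\ge\frac\theta{50}.
\]

Finally, let \(F=\sum_j\log\min\{y_j,K^3\}\), so that \(-nD\le F\le3n\log K\). By (4.1), a clean iteration of the block raises \(F\) by at least \(\theta/50\), apart from a truncation loss for each index leaving \(N\). Since \(\|w\|\le2\sqrt n\), each such loss is at most \(\log(3+4\sqrt n)\le\log K\), and there are at most \(n\) of them.

Each of the \(O(T)\) other iterations lowers \(F\) by at most \(n\log3\), because \(y^{k+1}\ge(1-\theta)y\). As \(D\le T\), the block has \(O(nT)\) iterations. □

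## 5. Infeasibility

Kallio and Salo point out that it may be hard to conclude infeasibility after finitely many iterations. The following test needs no tolerance.

Scan the columns in order of decreasing \(z_j^k\), keeping each one that is independent of those already kept, until there are \(m-1\). Let \(\lambda\ne0\) be orthogonal to them. Declare (1.1) infeasible if, for one of the two signs of \(\lambda\),
\[
Q^T\lambda\le0,\qquad q^T\lambda>0.
\]
Such a declaration is always correct.

**Corollary 1.** *Let (1.1) be infeasible, \(\theta\in(0,1)\) and \(z^0\) generic. Then the test succeeds for all large \(k\). In the setting of Theorem 2, on the event \(G\), it succeeds for all \(k\ge O(T)+(2\sqrt n/\theta)\log(1/\alpha^*)\).*

**Proof.** Take \(\delta\) with \(P(1,\delta)\), and \(\sigma=\delta/K^3\). By Theorem 1, eventually \(g_k\le\sigma\alpha^*\). On \(G\), with \(\delta\) as in (3.1), this happens within the stated time by Theorem 2.

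From then on \(\gamma\le g\le\sigma\alpha\). By Lemma 3(i), the columns kept by the test span a fixed wall \(H\). Since \(\gamma_k\to0\), Lemma 3(ii) forces \(s^H\le0\), and Lemma 1 gives \(q^T\lambda^H=a_H=\alpha^*>0\). □

For \(\theta>2/3\) we do not claim that the limit for (1.1) has maximal support. A solution of maximal support can still be obtained from a standard larger system. Put \(\tilde Q=[Q,\,-q]\), let \(e\) be the vector of ones, and consider
\[
\tilde Qx=0,\qquad \tilde Q^T(\lambda^+-\lambda^-)+s=0,\qquad x+s-v=e,
\]
with all variables nonnegative. This system is feasible by Tucker's theorem on strictly complementary solutions. In any solution, \(s\) is orthogonal to the null space of \(\tilde Q\). So \(x\) has maximal support among the nonnegative vectors in that space.

Theorem 1 produces such an \(x\) for every \(\theta<1\) from every generic start. If \(x_{n+1}>0\), dividing by it gives a solution of (1.1) of maximal support. Otherwise (1.1) is infeasible.

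## 6. Application to linear programming

Consider \(\min\{c^Tx:Ax=b,\ x\ge0\}\). As in [5], write its optimality conditions as
\[
Ax=b,\qquad A^T(y^+-y^-)+v=c,\qquad c^Tx-b^T(y^+-y^-)=0,
\]
with all variables nonnegative and redundant equations removed. If the program has an optimal solution, Theorem 1 shows that the method converges to a primal–dual optimal pair from almost every positive starting point. No nondegeneracy is needed, and the value \(\theta=0.99\) used in the experiments of [5] is covered.

The exceptional starting points cannot be dispensed with. Write Mascarenhas's example [7] in standard form. Its affine scaling iterates with \(\theta=0.999\) converge to a nonoptimal point \(\bar x\). Let \(\zeta<c^T\bar x\) be the objective value of a feasible point, and consider the feasible system
\[
Ax=b,\qquad c^Tx=\zeta,\qquad x\ge0.
\]
At each of these iterates, Step 2 gives a positive multiple of the affine scaling direction. Moreover \(\bar\tau\to0\), because the decrease of the objective tends to zero while \(c^Tx-\zeta\) does not. Started at a late enough iterate, the method of Section 1 therefore reproduces the rest of the sequence. It converges to \(\bar x\), which is not a solution.

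Theorem 2 is most useful when \(\kappa\) is moderate. For network flow systems with arbitrary real supplies and capacities, \(\kappa=1\). With \(\rho\le1\) and any fixed \(\theta<1\), the residual then falls by a factor \(\varepsilon\) within
\[
n^{O(\sqrt{\min(m,n-m)})}+O\bigl(\sqrt n\log(1/\varepsilon)\bigr)
\]
iterations, with probability 0.99. Adding a budget constraint with an integer cost vector \(c\) gives \(\kappa\le1+\|c\|_1\), by expansion of subdeterminants along the new row.

This bound can be far smaller than the number of walls crossed. For the complete directed graph on \(m+1\) nodes, the columns span \(2^m-1\) hyperplanes, one for each cut. If \(u=0\) and \(q\) lies on none of them, the segment from \(Qz^0\) to \(q\) crosses each with probability \(1/2\). Yet for \(\rho\le1\), with probability 0.99, only \(2^{O(\sqrt m\log m)}\) iterations are short.

The bound concerns the unmodified method and does not compete with the polynomial bounds of path-following methods. For general \(Q\), the imbalance \(\kappa\), and with it \(T\), can be exponential in the input size.
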